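# A Short Proof that the Multi-Class Generalized Loss is Positive–Linear–Dependent

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Cannon, Fugate, Hush and Scovel (2003), which states that the empirical generalized loss of an $M$-class linear machine is *positive–linear–dependent* (PLD). We take one optimal machine and require, at each sample, that its label outscore every more costly label. Any solution of these inequalities is optimal, and a small shift of the offsets shows that a solution exists. The same argument covers two reduced data maps for which the result was stated without proof. We also give an elementary proof that the `Ratchet` algorithm minimizes every PLD criterion with probability 1, without using the perceptron cycling theorem. Together these results form a self-contained proof that the `Generalized Multi-Class Ratchet` (`GMR`) algorithm is asymptotically optimal.

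## 1 Introduction

We consider a classification problem in which every training sample carries its own cost for each of $M$ labels. It arises when a scanned document must be assigned to one of several restoration techniques and the cost of a technique is the resulting OCR error rate. Cannon, Fugate, Hush and Scovel (2003), hereafter CFHS, showed that minimizing the average cost over linear machines is NP-hard. They also showed that a randomized perceptron which remembers its best iterate eventually finds a minimizer. Their algorithm adapts `Pocket` (Gallant, 1990), and it acts on data transformed by an extension of Kesler's construction (Nilsson, 1990; Duda, Hart, & Stork, 2000).

The main theorem of CFHS (their Theorem 6) is that this criterion is PLD. This means that some feasible system of strict linear inequalities, drawn from the transformed data, has only optimal solutions. Their proof establishes three sufficient conditions for PLD (Lemma 3) and removes ties from an arbitrary machine (Lemma 5). It then analyzes a family of "target" index sets (Lemma 6) in order to compare the criterion at pairs of machines. This is the simplest earlier proof known to us. A companion report (Hush & Scovel, 2003) also treats PLD criteria, but we have not been able to consult it.

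Our proof starts from a single minimizer and writes down the required system directly. It needs no sufficient conditions, target sets or reformulation of the criterion, and it uses no lemmas. Two of its ingredients come from earlier work. The encoding of label comparisons as linear inequalities is Kesler's, and it was applied to general sets of comparisons by Har-Peled, Roth and Zimak (2002). The device of breaking ties by shifting the offsets is taken from Lemma 5 of CFHS.

In Section 2 we define the criterion. In Section 3 we recall the PLD property and state the convergence theorem for `Ratchet`, whose proof is in Appendix A. In Section 4 we prove the main theorem, and this proof is independent of the appendix. Finally, in Section 5 we combine the two theorems to obtain the optimality of `GMR`.

## 2 Formulation of the Optimization Problem

Let $\mathcal C=\{1,\dots,M\}$ be the set of labels. The data are $((\xi_1,y_1),\dots,(\xi_n,y_n))$, where $\xi_i=(1,x_i)\in\Re^{d+1}$ is an augmented feature vector and $y_i=(y_i^1,\dots,y_i^M)\in[0,1]^M$ lists the costs of the labels. No general position or separability is assumed.

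A parameter $\omega=(w_1,\dots,w_M)\in\Re^{M(d+1)}$ gives label $j$ the *score* $w_j\cdot\xi$ at the point $\xi$. The first coordinate of $w_j$ is its *offset*. The *linear machine* $f_\omega$ selects the label with the highest score and resolves ties in favor of the largest index:

$$f_\omega(\xi)=\max\Big(\arg\max_{j\in\mathcal C}\; w_j\cdot\xi\Big). \tag{1}$$

The criterion to be minimized, called the MCGL$_{LM}$ criterion in CFHS, is

$$R(\omega)=\frac1n\sum_{i=1}^n y_i^{f_\omega(\xi_i)}. \tag{2}$$

## 3 PLD Criteria and the Ratchet Algorithm

We begin with the definitions of CFHS. A *multisample* is a finite indexed family $Z$ of vectors in $\Re^m$, with repetitions allowed. The *witness set* of a subsample $Z^+\subseteq Z$ is

$$\Omega^+=\{\omega\in\Re^m:\ \omega\cdot z>0\ \text{ for all } z\in Z^+\},$$

and $Z^+$ is *positive linear* (PL) if $\Omega^+$ is nonempty. In particular the empty subsample is PL, with $\Omega^+=\Re^m$.

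**Definition 1.** Let $R_A:\Re^m\to\Re$ be a criterion that depends on a data set $A$, and let $\phi$ map data sets to multisamples. The criterion is *PLD witnessed by* $\phi$ if, for every $A$, the function $R_A$ attains its infimum and $\phi(A)$ has a PL subsample whose witness set contains only minimizers of $R_A$.

The *randomized perceptron* on a nonempty multisample $Z$ starts at $\omega(0)=0$. At each iteration $s=0,1,\dots$ it draws a member $z$ of $Z$, uniformly and independently of earlier draws, and sets

$$\omega(s+1)=\begin{cases}\omega(s)+z, & \omega(s)\cdot z\le0,\\ \omega(s), & \text{otherwise.}\end{cases}$$

`Ratchet` runs this process on $\phi(A)$ and retains an iterate with the smallest value of $R_A$ seen so far. Its optimality follows from the fact that the process visits every nonempty witness set.

**Theorem 1.** *Let $Z$ have $N\ge1$ members, each of norm at most $D$, where $D>0$. Let $Z^+$ be a PL subsample with witness set $\Omega^+$. Scale a witness $u$ so that $u\cdot z\ge1$ for all $z\in Z^+$, and put $\ell=\lfloor (N+1)^2D^2|u|^2\rfloor$. Then $T=\inf\{s:\omega(s)\in\Omega^+\}$ satisfies*

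$$E[T]\le 2\ell N^{\ell}. \tag{3}$$

*Consequently, for a criterion that is PLD witnessed by $\phi$, with probability 1 the parameter retained by* `Ratchet` *is a minimizer from some iteration onward.*

*Proof.* See Appendix A. ♦

The last assertion is Theorem 5 of CFHS. Their proof follows Muselli (1997) and rests on the perceptron cycling theorem, which says that the iterates remain bounded (Block & Levin, 1970; see also Amaldi & Hauser, 2005). That route gives a geometric tail for $T$ in terms of the bound on the iterates. We bound only the mean, which suffices for convergence and requires no bound on the iterates.

## 4 The PLD Property for Linear Machines

We first describe the data maps. For $1\le i\le n$ and distinct $j,k\in\mathcal C$, let $z_{ijk}\in\Re^{M(d+1)}$ have $\xi_i$ in block $j$, $-\xi_i$ in block $k$, and zeros elsewhere. Thus

$$\omega\cdot z_{ijk}=w_j\cdot\xi_i-w_k\cdot\xi_i. \tag{4}$$

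Fix $\epsilon>0$. Let $\Delta_{ijk}=y_i^k-y_i^j$ when this difference is nonzero, and let $\Delta_{ijk}=\epsilon$ otherwise. CFHS consider three maps from the data to multisamples:

$$\phi:\ \{z_{ijk}\},\qquad \bar\phi:\ \{z_{ijk}:\Delta_{ijk}>0\},\qquad \bar\phi':\ \{\Delta_{ijk}z_{ijk}:\Delta_{ijk}>0\}.$$

Their Theorem 6 is that $R$ is PLD witnessed by $\phi$. They state the same for $\bar\phi$ and $\bar\phi'$ but omit the proof. The following theorem contains all three statements.

**Theorem 2.** *The criterion (2) attains its infimum. Let $Z$ be any multisample that contains a positive multiple of $z_{ijk}$ whenever $y_i^j<y_i^k$. Then $Z$ has a PL subsample whose witness set contains only minimizers of $R$. In particular, $R$ is PLD witnessed by each of $\phi$, $\bar\phi$ and $\bar\phi'$.*

*Proof.* Since $R$ takes at most $M^n$ values, it has a minimizer $\omega^*$. Put $c_i=f_{\omega^*}(\xi_i)$ and consider the system

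$$\omega\cdot z_{ic_ik}>0\qquad\text{for all } i,k \text{ with } y_i^{k}>y_i^{c_i}. \tag{5}$$

By hypothesis its solution set is the witness set of a subsample of $Z$. It remains to show that every solution is a minimizer and that a solution exists.

Let $\omega$ solve (5). By (4), at $\xi_i$ every label more costly than $c_i$ scores strictly less than $c_i$, so $f_\omega$ does not select it. Hence $y_i^{f_\omega(\xi_i)}\le y_i^{c_i}$ for every $i$, and $R(\omega)\le R(\omega^*)$.

To obtain a solution, form $\omega_t$ from $\omega^*$ by adding $tj$ to the offset of each label $j$. Since the first coordinate of $\xi_i$ is 1,

$$\omega_t\cdot z_{ic_ik}=\omega^*\cdot z_{ic_ik}+t\,(c_i-k),\qquad k\ne c_i .$$

By (1), the first term on the right is nonnegative, and it vanishes only if $k<c_i$. In either case the sum is positive for all sufficiently small $t>0$. There are finitely many pairs $(i,k)$, so some $\omega_t$ solves (5). ♦

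The offsets are essential to the theorem. Suppose that the constant coordinate is dropped, and take $M=2$, $\xi_1=1$, $\xi_2=-1$ and $y_1=y_2=(1,0)$. The minimizers of $R$ then form the line $w_1=w_2$ in $\Re^2$. Witness sets are open, so this line contains no nonempty witness set, whatever the data map.

## 5 Optimality of the GMR Algorithm

Let $M\ge2$. At each iteration `GMR` (Algorithm 3 of CFHS) draws one of the $N=nM(M-1)$ triples $(i,j,k)$ with $j\neq k$ uniformly at random. If $\Delta_{ijk}(w_j-w_k)\cdot\xi_i\le0$, it adds $\Delta_{ijk}\xi_i$ to $w_j$ and subtracts the same vector from $w_k$. It starts from zero and retains the best iterate. It stops early if that iterate attains the lower bound $\frac1n\sum_i\min_j y_i^j$.

**Corollary 1.** *For every data set, if* `GMR` *is run without an iteration limit, then with probability 1 it retains a minimizer of $R$ after finitely many iterations. The expected number of iterations needed is finite.*

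*Proof.* An early stop occurs only at a minimizer. Apart from this stopping rule, (4) shows that `GMR` is `Ratchet` on the multisample $\{\Delta_{ijk}z_{ijk}\}$ indexed by all $N$ triples. Since $\Delta_{ijk}>0$ whenever $y_i^j<y_i^k$, Theorem 2 provides a PL subsample whose witnesses are all minimizers. By Theorem 1 the iterates reach such a witness in finite expected time. ♦

The bound (3) is far too large to guide the choice of an iteration limit, and we make no claim about efficiency.

## Appendix A: Proofs

*Proof of Theorem 1.* Call $\omega$ *good* if $\omega\cdot z\ge-ND^2$ for every $z\in Z$, and *bad* otherwise. We bound the expected number of good iterates before time $T$, and then show that on average the bad iterates are no more numerous.

The first step combines the waiting argument of the `Pocket` analysis (Gallant, 1990; Muselli, 1997) with the distance argument of Ridgway (1962), as presented by Block and Levin (1970) and by Bauschke and Tung (2026). The second is a drift argument in the manner of Foster (1953). For other recurrence arguments applied to the perceptron, see Mendelson and Nelken (2001).

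*Good iterates.* Let $\omega$ be good and put $v=\omega+(N+1)D^2u$, so that $v\cdot z\ge D^2$ for all $z\in Z^+$. If $a\notin\Omega^+$, then some $z\in Z^+$ has $a\cdot z\le0$. Drawing this $z$ moves the perceptron from $a$ to $a+z$, and

$$|a+z-v|^2=|a-v|^2+2a\cdot z-2v\cdot z+|z|^2\le|a-v|^2-D^2 .$$

Since $|\omega-v|^2=(N+1)^2D^4|u|^2$, at most $\ell$ successive moves of this kind are possible from $\omega$. Hence some sequence of at most $\ell$ draws leads from $\omega$ into $\Omega^+$, and this sequence has probability at least $N^{-\ell}$. Conditioning on the first $s$ draws gives

$$P\big(T>s,\ \omega(s)\text{ is good}\big)\le N^\ell\,P(s<T\le s+\ell).$$

Each outcome belongs to at most $\ell$ of the events $\{s<T\le s+\ell\}$, and to none if $T=\infty$. Summing over $s$ therefore gives

$$\sum_{s\ge0}P\big(T>s,\ \omega(s)\text{ is good}\big)\le \ell N^\ell. \tag{6}$$

*Bad iterates.* An iteration either leaves $|\omega|^2$ unchanged or changes it by $2\omega\cdot z+|z|^2$ with $\omega\cdot z\le0$. The change is thus always at most $D^2$. If $\omega$ is bad, then at least one of the $N$ possible draws gives a change of at most $D^2-2ND^2$. So the conditional expectation of the change at a bad iterate is at most $D^2-2D^2=-D^2$.

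Fix a positive integer $K$ and let $\tau=\min(T,K)$. Let $G$ and $B$ count the good and the bad iterates among $\omega(s)$, $0\le s<\tau$. The event $\{s<\tau\}$ and the iterate $\omega(s)$ are determined by the first $s$ draws. Summing the expected changes and using $\omega(0)=0$, we obtain

$$0\le E\big[|\omega(\tau)|^2\big]\le D^2\big(E[G]-E[B]\big).$$

Together with (6) this gives

$$E[\tau]=E[G]+E[B]\le2E[G]\le2\ell N^\ell ,$$

and (3) follows by monotone convergence as $K\to\infty$.

For the last assertion, take $Z^+$ to be the subsample in Definition 1. By (3), $T$ is finite with probability 1. The iterate $\omega(T)$ is a minimizer, and hence so is the retained parameter at every iteration from $T$ onward. ♦
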